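# On pseudovalues and signal detection in median regression with martingale noise

Claude

*Autonomous unpublished manuscript*

**Summary.** We observe $X_k=\theta(k/n)+\xi_k$, where $\theta$ lies in a Hölder ball of smoothness $\alpha>0$ on $[0,1]$. Given the past, each $\xi_k$ has median zero and a density which, near zero, is bounded above and below and is Hölder of order $s\in[0,1]$. Neither moments nor independence are assumed. We prove that the minimax $L_2$ rate for testing $\theta=0$ is
$$\max\Big\{n^{-\frac{2\alpha}{4\alpha+1}},\ (n^{2\alpha+1}\log n)^{-\frac{\alpha}{4\alpha+1}},\ (n\log n)^{-\frac{\alpha}{1+2\alpha(1-s)}}\Big\},$$
except at $\alpha=s=1/2$, where we determine only the exponent. Thus the exponent for independent noise survives if and only if $\alpha\ge1/2$ and $\alpha s\ge1/4$. Tests using only signs improve on the usual estimation rate by just a logarithm, even for conditionally Gaussian noise. The optimal tests for $s>0$ rest on new pseudovalues with multiscale predictable weights. For smoothness at most one, apart from the same exceptional point, we also find the exact range of adaptation of honest confidence balls.

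*AMS subject classifications.* Primary: 62G10, 62G35; secondary: 62G15, 62M10.

*Key words and phrases:* confidence balls, martingale noise, minimax testing, nonparametric median, pseudovalues.

## 1 Introduction

We wish to decide whether a smooth signal $\theta$ vanishes, given the observations
$$X_k=\theta_k+\xi_k,\qquad \theta_k=\theta(k/n),\qquad k=1,\dots,n. \tag{1}$$
Let $\mathcal A_k=\sigma(\xi_1,\dots,\xi_k)$ and $E_k=E[\,\cdot\,|\mathcal A_k]$. Fix $s\in[0,1]$ and positive constants $\delta,p,M,L_\xi$ with $p<M$ and $2p\delta<1$. The class $\mathcal P_s$ consists of all noise laws under which each $\xi_k$ has, given $\mathcal A_{k-1}$, a density $f_k$ satisfying almost surely:

**P1.** $\int_{-\infty}^0f_k=1/2$;

**P2.** $p\le f_k\le M$ on $[-\delta,\delta]$;

**P3.** if $s>0$, then $|f_k(x)-f_k(y)|\le L_\xi|x-y|^s$ on $[-\delta,\delta]$.

We call this *martingale noise*, since the signs of the $\xi_k$ are martingale differences. In fact, these signs are independent and symmetric. The tails are arbitrary, and the shape and scale of $f_k$ may depend on the past.

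Write $\alpha=\alpha_0+\beta_0$ with an integer $\alpha_0\ge0$ and $0<\beta_0\le1$, and put $\beta=\min\{\alpha,1\}$. For fixed $H,L>0$, the signal belongs to
$$\mathcal H_\alpha=\big\{\theta:\ |\theta^{(j)}(0)|\le H,\ j\le\alpha_0;\ \ |\theta^{(\alpha_0)}(x)-\theta^{(\alpha_0)}(y)|\le L|x-y|^{\beta_0},\ x,y\in[0,1]\big\}.$$

Belitser and Korostelev [5] and Belitser [4] used pseudovalues to turn median regression into regression with binary noise. In [4] the noises are independent, their densities are Lipschitz, and $f_k(0)$ does not depend on $k$. Cai and Zhou [7] reduced the model with independent, identically distributed symmetric errors to Gaussian regression. In the Gaussian model one can detect signals of size $n^{-2\alpha/(4\alpha+1)}$, far below the estimation rate $n^{-\alpha/(2\alpha+1)}$; this is due to Ingster, see [12]. Horowitz and Spokoiny [11] gave an adaptive rate-optimal test for median regression with independent observations. The gap between the two rates is also what makes adaptive confidence balls possible [15].

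Martingale noise is the natural setting for recursive sign procedures, and sign tests remain valid under it [1, 9]. For $\alpha\le1$, block medians still estimate $\theta$ at the usual rate, see (9) below. One might therefore expect the whole reduction to ordinary regression to extend to martingale noise.

We show that it does not, and we compute the loss in detection. For example, when $\alpha=1$ and $s=0$, the rate changes from $n^{-2/5}$ to $(n\log n)^{-1/3}$. When $\alpha<1/2$, a power of $n$ is lost even for Lipschitz densities. We know of no earlier determination of detection rates over the classes $\mathcal P_s$.

Several related results and ideas should be credited. For two convex sets of distributions, choosing each law on the basis of the past does not change the optimal error exponent [6]. Canonne et al. [8] separated oblivious from adaptive contamination in Gaussian mean testing; their adaptive adversary sees the whole sample and replaces observations. Rates between those of testing and estimation arise in tolerant testing [13], and $(n\log n)^{-\alpha/(2\alpha+1)}$ appears in estimation of the $L_1$ norm [14]. Our lower bounds use the martingale of posteriors of Aumann and Maschler [2] and the idea of an informed agent whose actions look like noise, as in Back [3]. Predictable weights were used to remove the bias of adaptive sampling in [10]. Averages of blockwise likelihood ratios are classical test statistics [12].

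Throughout, $\|\cdot\|$ is the norm of $L_2[0,1]$ and $\operatorname{sign}(x)=I\{x\ge0\}-I\{x<0\}$. A *block* is a set of consecutive indices, and a bar denotes an average over a block. The positive constants $c,C$ depend only on fixed parameters. Asymptotic statements are uniform over the signals and noise laws considered.

## 2 Detection rates

The risk of a test $\Psi$ at separation $\rho$ is
$$R_n(\Psi,\rho)=\sup_{P\in\mathcal P_s}P_0(\Psi=1)+\sup_{\theta\in\mathcal H_\alpha,\ \|\theta\|\ge\rho}\ \sup_{P\in\mathcal P_s}P_\theta(\Psi=0),$$
where $P_\theta$ is the law of (1) under the noise law $P$. Define
$$\rho_{n,1}=n^{-\frac{2\alpha}{4\alpha+1}},\qquad \rho_{n,2}=(n^{2\alpha+1}\log n)^{-\frac{\alpha}{4\alpha+1}},\qquad \rho_{n,3}=(n\log n)^{-\frac{\alpha}{1+2\alpha(1-s)}},$$
and $\rho_n=\max_i\rho_{n,i}$. Then $\rho_n=n^{-r+o(1)}$ with
$$r=\min\Big\{\frac{2\alpha}{4\alpha+1},\ \frac{\alpha(2\alpha+1)}{4\alpha+1},\ \frac{\alpha}{1+2\alpha(1-s)}\Big\}.$$

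**Theorem 1** *Let $\alpha>0$ and $0\le s\le1$.*

*(i) $\lim_{a\to0}\liminf_{n\to\infty}\inf_\Psi R_n(\Psi,a\rho_n)=1$.*

*(ii) If $(\alpha,s)\ne(1/2,1/2)$, then $\lim_{A\to\infty}\limsup_{n\to\infty}\inf_\Psi R_n(\Psi,A\rho_n)=0$.*

*(iii) If $\alpha=s=1/2$, so that $r=1/3$, then $\inf_\Psi R_n(\Psi,n^{-r'})\to0$ for every $0<r'<1/3$.*

**Remark 1** For independent noise from $\mathcal P_s$, signals of size $\max\{\rho_{n,1},n^{-\alpha}\}$ are detectable, see Remark 3. Unless $\alpha\ge1/2$ and $\alpha s\ge1/4$, the rate $\rho_n$ exceeds this by a power of $n$. In that case no transformation of the data can be uniformly close, in total variation, to Gaussian regression with the same signal and a fixed variance.

**Remark 2** Here is a heuristic explanation. A signal of size $\rho$ keeps its sign over about $m=n\rho^{1/\alpha}$ observations. If that sign is random, the posterior mean of the signal is at most of order $\rho^2\sqrt{m\log n}$. Martingale noise can cancel a drift of order $\rho^{1+s}$ by bending its density. It can also cancel a drift of order $n^{-\alpha}$ by correlating $f_k(0)$ with the finest oscillations of $\theta$. Equating these drifts with the posterior mean gives $\rho_{n,3}$ and $\rho_{n,2}$.

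A *sign test* is a test depending only on $\operatorname{sign}(X_1),\dots,\operatorname{sign}(X_n)$. Such tests cannot benefit from smoothness of the noise. Put $\bar\rho_n=(n\log n)^{-\alpha/(2\alpha+1)}$.

**Theorem 2** *(i) There are sign tests $\Psi_n$, not depending on any parameter of the classes, with the following property. For every $\mathcal H_\alpha$ and $\mathcal P_s$ there is an $A$ such that $R_n(\Psi_n,A\bar\rho_n)\to0$.*

*(ii) Fix $\sigma>1$. Replace $\mathcal P_s$ by the class of noises for which $\xi_k$, given $\mathcal A_{k-1}$, is $N(0,\sigma_k^2)$ with $1\le\sigma_k\le\sigma$. For some $a>0$, the infimum of $R_n(\Psi,a\bar\rho_n)$ over sign tests tends to $1$.*

Now let $\alpha<\alpha'$ and $0<\eta_0<1/2$. Call a confidence ball with centre $\hat\theta$ and radius $\hat R$ *adaptive* if:

- $P_\theta(\|\hat\theta-\theta\|\le\hat R)\ge1-\eta_0-o(1)$ over $\mathcal H_\alpha\times\mathcal P_s$;
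- $\hat R=O_P(n^{-\alpha/(2\alpha+1)})$ over $\mathcal H_\alpha\times\mathcal P_s$;
- $\hat R=O_P(n^{-\alpha'/(2\alpha'+1)})$ over $\mathcal H_{\alpha'}\times\mathcal P_s$.

**Theorem 3** *Let $0<\alpha<\alpha'\le1$ and $(\alpha,s)\ne(1/2,1/2)$. An adaptive confidence ball exists if and only if $\alpha'/(2\alpha'+1)\le r$.*

When $r=2\alpha/(4\alpha+1)$, this is the familiar condition $\alpha'\le2\alpha$. When $s=0$, no adaptation is possible.

## 3 Pseudovalues

The pseudovalues of [4] divide the sign of a residual by an estimate of $2f_k(0)$. In our model the *gain* $g_k=2f_k(0)$ may change at every step in response to the past, so it cannot be estimated. Instead we construct weights whose product with the gain averages to one at all scales.

Let $s>0$. Fix $\gamma$ with $0<\gamma\le\beta$ and $\gamma<s$, and fix $\kappa\in(\gamma/s,1)$. For a large constant integer $\ell$, put $\ell_j=2^j\ell$ and $w_j=\ell_j^{-\kappa}$. Consider a block $I=\{k_0+1,\dots,k_0+m\}$ with $m=\ell_J$, and a preliminary estimate $\tilde\theta=\tilde\theta(X_1,\dots,X_{k_0})\in\mathbb R$.

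Halve $I$ repeatedly, down to length $\ell$. On a block $B$ of length $\ell$ set $W_k^B=1/(2M)$. If $B$ has length $\ell_j$, $j\ge1$, with first half $B_0$ and second half $B_1$, set
$$t_B=2-\frac1{\ell_{j-1}w_j}\sum_{k\in B_0}W_k^{B_0}I\{|X_k-\tilde\theta|\le w_j\},\qquad
W_k^B=\begin{cases}W_k^{B_0},&k\in B_0,\\ t_BW_k^{B_1},&k\in B_1.\end{cases}$$
Thus each second half compensates for the measured excess or deficit of the first half. The weights $W_k=W_k^I$ are $\mathcal A_{k-1}$-measurable. Define the pseudovalues
$$Y_k=\tilde\theta+W_k\operatorname{sign}(X_k-\tilde\theta),\qquad k\in I.$$

**Theorem 4** *There are constants $\ell,c,C$ with the following property for all noise laws in $\mathcal P_s$. Let $u\ge0$ be $\mathcal A_{k_0}$-measurable. On the event*
$$|\theta_k-\tilde\theta|\le u,\quad |\theta_k-\theta_l|\le u\Big(\frac{|k-l|}m\Big)^\beta\quad(k,l\in I),\qquad (J+1)u^s\le c, \tag{2}$$
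*we have $\bar Y_I=\bar\theta_I+\mu+\nu$, where $\nu$ is $\mathcal A_{k_0}$-measurable and*
$$E_{k_0}\mu=0,\qquad E_{k_0}\mu^2\le C(m^{-1}+u^2),\qquad |\nu|\le Cu(u^s+m^{-\gamma}).$$

The theorem follows from the next lemma. All lemmas are proved in Section 6.

**Lemma 1** *For $\ell$ large and $c$ small, on the event (2), we have $E_{k_0}W_k^2\le C$ and*
$$\Big|E_{k_0}\frac1m\sum_{k\in I}W_kg_k(\theta_k-\tilde\theta)-(\bar\theta_I-\tilde\theta)\Big|\le Cu(u^s+m^{-\gamma}).$$

**Proof of Theorem 4.** Put $S_k=\operatorname{sign}(X_k-\tilde\theta)$ and $\Delta_k=\theta_k-\tilde\theta$. By P1 and P2,
$$E_{k-1}S_k=2\int_{-\Delta_k}^0f_k=a_k\Delta_k,\qquad\text{with } a_k\in[2p,2M]\text{ if }|\Delta_k|\le\delta. \tag{3}$$
By P3 this equals $g_k\Delta_k+O(u^{1+s})$. Lemma 1 now bounds $\nu=E_{k_0}\bar Y_I-\bar\theta_I$. Splitting $S_k$ into its conditional mean and a martingale difference gives $E_{k_0}(\bar Y_I-\tilde\theta)^2\le C(u^2+m^{-1})$, which bounds the variance. □

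## 4 Upper bounds

Divide $[0,1]$ into $N=\lfloor1/h\rfloor$ cells $C_i$ of length $h$, enlarging the last one to reach $1$. Write $\operatorname{ave}=N^{-1}\sum_i$. Let $y_i=\min_{C_i}|\theta|$, and let $\omega_i$ be the oscillation of $\theta$ on $C_i$.

**Lemma 2** *Let $\theta\in\mathcal H_\alpha$.*

*(a) We have $|\theta|\ge\|\theta\|_\infty/2$ on an interval of length $c\|\theta\|_\infty^{1/\alpha}$.*

*(b) For every $\eta>0$ there is $c_\eta>0$ such that, if $h^\alpha\le c_\eta\|\theta\|$, there are numbers $u_i\le C\|\theta\|_\infty$ with*
$$|\theta(x)|\le u_i,\qquad|\theta(x)-\theta(x')|\le u_i(|x-x'|/h)^\beta,\qquad x,x'\in C_i, \tag{4}$$
$$\operatorname{ave}u_i^2\le C\|\theta\|^2,\qquad\operatorname{ave}\omega_i^2\le\eta\|\theta\|^2,\qquad\operatorname{ave}y_i^2\ge\|\theta\|^2/8.$$
*The constant $C$ does not depend on $\eta$.*

Let $E^{(i)}$ denote conditional expectation given the observations preceding cell $i$. Suppose $Z_i$ is known at the end of cell $i$ and has conditional variance at most $v$. Orthogonality of martingale differences gives
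$$E\big(\operatorname{ave}(Z_i-E^{(i)}Z_i)\big)^2\le v/N. \tag{5}$$

We first dispose of large signals. Take $\tilde\theta=0$, so that $S_k=\operatorname{sign}(X_k)$. The *scan test* rejects if $|\sum_{k\in B}S_k|\ge\sqrt{6|B|\log n}$ for some block $B$. By Hoeffding's inequality its level is at most $2/n$. Put
$$U_n=C_U(n^{-1}\log n)^{\alpha/(2\alpha+1)}.$$
If $\|\theta\|_\infty\ge U_n$, Lemma 2(a) gives a block of length at least $cnU_n^{1/\alpha}$ on which $E_{k-1}S_k$ has one sign and modulus at least $pU_n$. For large $C_U$, the total drift on this block is at least twice the threshold. By Azuma's inequality, the test rejects with probability tending to one.

Each test below also rejects whenever the scan test does. We may therefore assume $\|\theta\|_\infty\le U_n$ when studying its power.

For a block $B$ and $0<\lambda<1$, write
$$\Lambda_B^\pm=\prod_{k\in B}(1\pm\lambda S_k).$$

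**Proof of Theorem 2(i).** For each power of two $m\in[\log n,n/\log n]$, take $h=m/n$ and $\lambda^2=(\log N)/(2m)$. Let $I_i$ consist of the first $m$ indices of cell $i$, and set
$$V_m=\operatorname{ave}\tfrac12(\Lambda_{I_i}^++\Lambda_{I_i}^-).$$
Reject if some $V_m\ge2$.

Under $\theta=0$, each $\Lambda^\pm_{I_i}$ has mean $1$ and second moment $(1+\lambda^2)^m\le\sqrt N$. Hence $P_0(V_m\ge2)\le N^{-1/2}$. The sum of these bounds over $m$ is $O((\log n)^{-1/2})$.

Let $\|\theta\|\ge A\bar\rho_n$, and choose $m\asymp n\bar\rho_n^{1/\alpha}$. Then $\lambda m\bar\rho_n\asymp1$, and Lemma 2(b) applies for large $A$. If $y_i>0$, the signal has one sign on $C_i$. By (3), one of $\Lambda^\pm_{I_i}$ then has conditional mean at least
$$(1+2p\lambda y_i)^m\ge(p\lambda my_i)^2.$$
The average of the conditional means of the terms of $V_m$ is therefore at least $cA^2$, which exceeds $3$ for large $A$. Their conditional second moments are at most
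$$(1+\lambda^2+4M\lambda U_n)^m\le\sqrt N\,e^{4M\lambda mU_n}=N^{1/2+o(1)},$$
because $\lambda mU_n\asymp(\log n)^{2\alpha/(2\alpha+1)}=o(\log N)$. By (5), $V_m\ge2$ with probability tending to one. □

Now let $s>0$ and $(\alpha,s)\ne(1/2,1/2)$, and write $\rho=\rho_n$. Take $m=\ell2^J\asymp n\rho^{1/\alpha}$ and $h=2m/n$. Since $\rho\ge\rho_{n,2}$, the length $m$ grows as a power of $n$. If $\alpha\ge1/2$ and $\alpha s\ge1/4$, put $m\lambda^2=1$. Otherwise put $m\lambda^2=c_0\log n$ with a small $c_0>0$. We claim that, for an admissible $\gamma$,
$$\lambda m\rho\ge c(\rho^s+m^{-\gamma}),\qquad e^{m\lambda^2}\le Cn(\lambda m\rho^2)^2,\qquad\lambda mU_n\to0. \tag{6}$$

The inequalities $\rho\ge\rho_{n,3}$ and $\rho\ge\rho_{n,2}$ read
$$n\rho^{1/\alpha+2-2s}\log n\ge1,\qquad n\rho^{1/\alpha+4}\log n\ge n^{-2\alpha}.$$
If $\alpha\ge1/2$ and $\alpha s\ge1/4$, they hold even without the logarithms. In either case $\lambda m\rho\ge c(\rho^s+m^{-\alpha})$. To obtain the first relation in (6), choose $\gamma$ as follows.

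- If $\alpha<s$, take $\gamma=\alpha$.
- If $\alpha\ge s$ and $s<1/2$, take $\gamma\in(s/(2-2s),s)$. Since $m\ge c\rho^{2s-2}/\log n$, we get $m^{-\gamma}\le C\rho^s$.
- If $\alpha\ge s\ge1/2$, then $\alpha>1/2$. Take $\gamma=1/(8\alpha-2)<1/2$. The inequality $\rho\ge\rho_{n,1}$ gives $\rho\ge cm^{-2\alpha/(4\alpha-1)}$, that is, $\sqrt m\rho\ge cm^{-\gamma}$.

For the second relation, note that $n(\lambda m\rho^2)^2\ge c(\rho/\rho_{n,1})^{4+1/\alpha}$. When $m\lambda^2=c_0\log n$, the right side exceeds a positive power of $n$, which determines $c_0$. Finally,
$$(\lambda mU_n)^2\le C(\rho/U_n)^{1/\alpha}\log^2n\to0,$$
since $r>\alpha/(2\alpha+1)$. This proves (6).

Split the first $2m$ indices of cell $i$ into consecutive blocks $I_i,I_i'$ of length $m$. Let $\tilde\theta_i$ depend only on observations preceding the cell, and use it in both the signs and the pseudovalues. Define
$$Z_i=\frac{\Lambda^+_{I_i}-\Lambda^-_{I_i}}{\lambda m}\,\big(\bar Y_{I_i'}-\tilde\theta_i\big). \tag{7}$$

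**Lemma 3** *Fix $K,\eta>0$. Let $y_i=\min_{C_i}|\theta-\tilde\theta_i|$, and let $u_i$ be measurable before cell $i$. For large $n$, on the event that $u_i\le KU_n$ and $\theta-\tilde\theta_i$ satisfies (4),*
$$2py_i^2-8M\omega_i^2-\eta u_i^2-C_\eta\rho^2\le E^{(i)}Z_i\le C(u_i^2+\rho^2),\qquad E^{(i)}Z_i^2\le CN\rho^4. \tag{8}$$

**Proof of Theorem 1(ii) and (iii).** For $s=0$, use Theorem 2(i). For $s>0$, take $\tilde\theta_i=0$ and reject if $\operatorname{ave}Z_i\ge A\rho^2$.

If $\theta=0$, Lemma 3 gives $\operatorname{ave}E^{(i)}Z_i\le C\rho^2$. If $\|\theta\|\ge A\rho$, Lemmas 2 and 3 give
$$\operatorname{ave}E^{(i)}Z_i\ge(p/4-C\eta)\|\theta\|^2-C_\eta\rho^2\ge2A\rho^2,$$
on choosing first $\eta$ small and then $A$ large. By (5) and (8), the risk is at most $CA^{-2}+o(1)$. This proves (ii).

For (iii), note that $\mathcal P_{1/2}\subset\mathcal P_s$ for every $s<1/2$, with a different $L_\xi$. Apply (ii) with $s$ close to $1/2$. □

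**Remark 3** For comparison, suppose the noises are independent. Put $\rho=\max\{\rho_{n,1},n^{-\alpha}\}$ and $m=\lceil n\rho^{1/\alpha}\rceil$, and replace (7) by the usual product $\bar S_{I_i}\bar S_{I_i'}$. Its mean is at least $4p^2y_i^2-4M^2\omega_i^2$, and its variance is at most $C(m^{-2}+u_i^2/m)$. By Lemma 2 and (5), signals of size $A\rho$ are detected. The same argument with $\bar X_{I_i}\bar X_{I_i'}$ works for noise with conditional *mean* zero and bounded conditional variance. The loss in Theorem 1 thus needs both the median condition and dependence.

**Proof of Theorem 3.** Put $\rho'=n^{-\alpha'/(2\alpha'+1)}$.

Suppose $\alpha'/(2\alpha'+1)>r$ and an adaptive ball exists. Reject $\theta=0$ if the ball misses $0$ or if $\hat R>K\rho'$. For large $K$, the risk at separation $3K\rho'$ is at most $2\eta_0+(1-2\eta_0)/2+o(1)$, which stays below $1$. Since $\rho'=o(\rho_n)$, this contradicts Theorem 1(i), proved in Section 5.

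Now let $\alpha'/(2\alpha'+1)\le r$. Then $s>0$, $\alpha'\le2\alpha$ and $\rho=\rho_n\le\rho'$.

*Preliminary estimators.* Let $T_B$ be the sample median over a block of length $l$, truncated to $[-H-L,H+L]$. Apply the Azuma–Hoeffding inequality to $I\{\xi_k>t\}$ and $I\{\xi_k<-t\}$. For $0<t\le\delta$ this gives
$$P_\theta\Big(\sup_x|T_B-\theta(x)|>t+C(l/n)^\alpha\Big)\le2e^{-2p^2lt^2}, \tag{9}$$
where $x$ ranges over points within $O(l/n)$ of the design points of $B$.

Blocks with $l\asymp n^{2\alpha/(2\alpha+1)}$ yield squared $L_2$ risk $O(n^{-2\alpha/(2\alpha+1)})$. By Markov's inequality we obtain a first ball, of radius $Cn^{-\alpha/(2\alpha+1)}$ and coverage $1-\eta_0/2$. Blocks with $l\asymp nU_n^{1/\alpha}$ yield an estimator $\check\theta$ such that the event $\mathcal E=\{\|\check\theta-\theta\|_\infty\le C_1U_n\}$ has probability tending to one.

*A second ball.* Group the cells used in (7) into consecutive runs of length of order $\rho'^{1/\alpha'}$. On each run let $\tilde\theta$ be the truncated median of the preceding run; on the first run use its own. Let $\sum'$ range over the cells outside the first run, and put $V=N^{-1}\sum'Z_i$. The ball has centre $\tilde\theta$ and
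$$\hat R^2=A\big(\max\{V,0\}+\rho'^2\big)\quad\text{if }\|\check\theta-\tilde\theta\|_\infty\le2C_1U_n,$$
with $\hat R=\infty$ otherwise.

Since $\alpha\le1$, we have $\omega_i\le C\rho$ and may take $u_i=y_i+C\rho$ in Lemma 3. The indicator $\chi_i=I\{y_i\le3C_1U_n\}$ is measurable before cell $i$. Hence (5) and (8) give
$$\frac cN{\sum}'\chi_iy_i^2-O_P(\rho^2)\le\frac1N{\sum}'\chi_iZ_i\le\frac CN{\sum}'\chi_iy_i^2+O_P(\rho^2). \tag{10}$$
On $\mathcal E\cap\{\hat R<\infty\}$ all $\chi_i$ equal $1$, and
$$\|\tilde\theta-\theta\|^2\le\frac CN{\sum}'y_i^2+C\rho^2+C\rho'^{1/\alpha'}U_n^2.$$
The last term comes from the first run and is $o(\rho'^2)$ because $\alpha'\le2\alpha$. By (10), the coverage is at least $1-\eta_0/2-o(1)$ for large $A$.

If $\theta\in\mathcal H_{\alpha'}$, then (9) with $\alpha'$ gives $\|\tilde\theta-\theta\|=O_P(\rho')$ and $\|\tilde\theta-\theta\|_\infty=o_P(U_n)$. So $\hat R$ is finite with probability tending to one, and (10) gives $\hat R=O_P(\rho')$. The smaller of the two balls is adaptive. □

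## 5 Lower bounds

Fix a smooth $\varphi\ge0$, supported in $[-1,1]$, with $\varphi(x)+\varphi(x-1)=1$ on $[0,1]$. For independent symmetric signs $e_j$ and an integer $1\le m\le n$, put
$$\vartheta(x)=\varepsilon\sum_{j\ge0}e_j\varphi(nx/m-j),\qquad\vartheta_k=\vartheta(k/n). \tag{11}$$
Then $|\vartheta|\le\varepsilon$ and $\|\vartheta\|\ge c\varepsilon$. There is $c_*>0$ such that $2\vartheta\in\mathcal H_\alpha$ whenever $\varepsilon\le c_*(m/n)^\alpha$. We take $m=\lceil n(\varepsilon/c_*)^{1/\alpha}\rceil$. In each application below $m\to\infty$, so $m\le Cn\varepsilon^{1/\alpha}$.

The next lemma says that a small feedback makes the predictive median vanish exactly.

**Lemma 4** *Let $Q(\cdot|t,v)$, $|t|\le\varepsilon$, $|v|\le1$, be a Markov kernel to $\mathbb R$ such that*
$$Q(\cdot|t,v)\le(1+C_0\varepsilon)Q(\cdot|t',v),\qquad\int\operatorname{sign}(x)\,Q(dx|t,v)=a_0\big(t+vF(t)\big) \tag{12}$$
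*for all $t,t',v$. Suppose that $F\ge0$, $F(\pm\varepsilon)\ge b$, and*
$$12C_0\varepsilon^2\sqrt{m\log n}\le b\le\varepsilon. \tag{13}$$
*Then there are functions $v_k=v_k(X_1,\dots,X_{k-1})\in[-1,1]$ with the following property. Draw $\vartheta$ from (11), and then draw $X_k$ successively from $Q(\cdot|\vartheta_k,v_k)$. With probability at least $1-6/n$,*
$$E[\operatorname{sign}(X_k)\,|\,X_1,\dots,X_{k-1}]=0\qquad\text{for all }k\le n.$$

**Proof of Theorem 1(i).** Fix $f_*\in(p,M)$ and $\delta'>\delta$ with $2f_*\delta'<1$. For a function $\phi$ uniformly close to $f_*$ and for small $t$, define the density
$$\psi_{\phi,t}(x)=\begin{cases}\frac12-\int_{-\delta'}^t\phi,&-\delta'-1\le x<-\delta',\\ \phi(x),&|x|\le\delta',\\ \frac12-\int_t^{\delta'}\phi,&\delta'<x\le\delta'+1,\end{cases}$$
equal to zero elsewhere. Its median is $t$, and the mean of the sign under it is $2\int_0^t\phi$. Its two outer values are bounded away from zero and are Lipschitz in $t$. This gives the first condition in (12) for the kernels below.

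Let $\tau>0$ be a small constant. It suffices to treat the three rates separately.

*The rate $\rho_{n,3}$.* We may assume $s<1$, since otherwise $\rho_{n,3}\le\rho_{n,2}$ for large $n$. Take $\theta=\vartheta$ with $\varepsilon=a\rho_{n,3}$. Let $Q(\cdot|t,v)$ have density $\psi_{\phi_v,t}$, where
$$\phi_v(x)=f_*\big(1+\tau v\operatorname{sign}(x)|x|^s\big).$$
Then (12) holds with $F(t)=\tau|t|^{1+s}/(1+s)$. Since $\varepsilon^{1-s}\sqrt{m\log n}\le Ca^{1-s+1/(2\alpha)}$, condition (13) holds with $b=F(\varepsilon)$ for small $a$.

*The rate $\rho_{n,2}$.* Take $\varepsilon=a\rho_{n,2}$ and $\zeta=c_*n^{-\alpha}=o(\varepsilon)$. With further independent symmetric signs $e_k'$, put
$$\theta(x)=\vartheta(x)+\zeta\sum_{k\ge0}e_k'\varphi(nx-k).$$
Then $\theta\in\mathcal H_\alpha$ by convexity, $\|\theta\|\ge c\varepsilon$, and $\theta_k=\vartheta_k+\zeta e_k'$. Given $\theta$ and the past, draw $X_k$ from $\psi_{\phi,\theta_k}$ with the constant function $\phi=f_*(1+\tau v_ke_k')$.

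The sign $e_k'$ enters only the $k$-th factor of the likelihood. Averaging over it gives exactly the density $\psi_{f_*,\,\vartheta_k+\tau\zeta v_k}$. This kernel satisfies (12) with $F\equiv\tau\zeta$. Since $\varepsilon^2\sqrt{m\log n}\le Ca^{2+1/(2\alpha)}n^{-\alpha}$, condition (13) holds with $b=\tau\zeta$ for small $a$.

*Conclusion for these two rates.* Use the functions $v_k$ from Lemma 4. For every fixed $\theta$ in the support of the prior, the noise $X_k-\theta_k$ satisfies P1–P3, provided $\tau$ is small and $n$ is large.

Let $\bar P$ be the law of the data averaged over the prior. Its predictive densities equal $\phi_{v_k}$ or $f_*$ on $[-\delta,\delta]$, so they satisfy P2 and P3. By Lemma 4, with probability at least $1-6/n$ they all satisfy P1.

Define a law $P^0$ by using the predictive density of $\bar P$ whenever it satisfies P1, and $\psi_{f_*,0}$ otherwise. Then $P^0\in\mathcal P_s$, so it is a law of the data under $\theta=0$. The two processes can be coupled to agree until P1 first fails. Their total variation distance is thus at most $6/n$, and every test has risk at least $1-6/n$ at separation $c\varepsilon$.

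*The rate $\rho_{n,1}$.* This is Ingster's argument, and it is needed only for $\alpha\ge1/2$. Take $\varepsilon=a\rho_{n,1}$, and let $\theta$ be (11) restricted to even $j$. Draw the $X_k$ independently from $\psi_{f_*,\theta_k}$. Direct calculation gives $\int\psi_{f_*,t}\psi_{f_*,t'}/\psi_{f_*,0}=1+C_2tt'$ for a constant $C_2$. With $\theta'$ an independent copy of $\theta$, the $\chi^2$ divergence of the mixture from the null law satisfies
$$1+\chi^2\le E\exp\Big(C_2\sum_k\theta_k\theta_k'\Big)\le\exp(Cnm\varepsilon^4)\le\exp(Ca^{4+1/\alpha}).$$
Here we used disjointness of the bumps and $\cosh x\le e^{x^2/2}$. The right side tends to $1$ as $a\to0$. □

**Proof of Theorem 2(ii).** Let $\Phi$ be the standard normal distribution function. Choose $a_0,\tau>0$ with
$$2\Phi'(0)/\sigma<a_0(1-\tau)<a_0(1+\tau)<2\Phi'(0).$$
For small $|t|$ and $|v|\le1$, continuity gives $\sigma(t,v)\in[1,\sigma]$ such that
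$$2\Phi\big(t/\sigma(t,v)\big)-1=a_0(t+\tau v|t|).$$
Apply Lemma 4 to the law on $\{-1,1\}$ with this mean, taking $F(t)=\tau|t|$ and $\varepsilon=a\bar\rho_n$. Condition (13) holds with $b=\tau\varepsilon$ for small $a$.

Now let $\theta=\vartheta$ and $\sigma_k=\sigma(\vartheta_k,v_k)$, where $v_k$ is computed from the past signs. By the coupling used above, the mixture law of the signs is within $6/n$ of the uniform law. The latter is their law under $\theta=0$. □

## 6 Proof of Lemmas

**Proof of Lemma 1.** Condition on $\mathcal A_{k_0}$ and subtract $\tilde\theta$. We may then assume that $\tilde\theta=0$ and that $u$ is a constant. Take $\ell$ large and $c$ small, so that $w_0+u\le\delta$.

For a block $B$ of the construction, let $E_B$ denote conditional expectation given the observations before $B$, and let $\|Z\|_B=(E_BZ^2)^{1/2}$. Put
$$G_B=\frac1{|B|}\sum_{k\in B}W_k^Bg_k,\qquad D_B=\frac1{|B|}\sum_{k\in B}W_k^Bg_k(\theta_k-\bar\theta_B).$$
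Let $q_j,x_j,b_j,d_j$ be the essential suprema, over blocks of length $\ell_j$, of
$$\max_{k\in B}\|W_k^B\|_B,\qquad\|G_B-1\|_B,\qquad|E_BG_B-1|,\qquad|E_BD_B|,$$
respectively. With $x=1-p/M\in(0,1)$, we have
$$q_0=1/(2M),\qquad b_0\le x_0\le x,\qquad d_0\le u(\ell/m)^\beta.$$

*Step 1: recursions.* Let $|B|=\ell_j$, $j\ge1$, and $K_k=w_j^{-1}I\{|X_k|\le w_j\}$. By P2 and P3,
$$|E_{k-1}K_k-g_k|\le2L_\xi(w_j^s+u^s),\qquad E_{k-1}K_k^2\le2M/w_j.$$
We have $t_B=2-G_{B_0}-\Gamma_B$, where $\Gamma_B=\ell_{j-1}^{-1}\sum_{k\in B_0}W_k^{B_0}(K_k-g_k)$. Since the weights are predictable,
$$|E_B\Gamma_B|\le2L_\xi q_{j-1}(w_j^s+u^s),\qquad\|\Gamma_B\|_B\le q_{j-1}\epsilon_j,$$
where
$$\epsilon_j=\big(2M/(\ell_{j-1}w_j)\big)^{1/2}+2L_\xi(w_j^s+u^s).$$
As $0<\kappa<1$, the sum $\sum_{j=1}^J\epsilon_j$ can be made arbitrarily small by the choice of $\ell$ and $c$. Moreover,
$$\|t_B\|_B\le1+z_j,\qquad z_j=x_{j-1}+q_{j-1}\epsilon_j.$$

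From $G_B=\frac12(G_{B_0}+t_BG_{B_1})$ we obtain the identities
$$G_B-1=\tfrac12t_B(G_{B_1}-1)-\tfrac12\Gamma_B,$$
$$D_B=\tfrac12D_{B_0}+\tfrac12t_BD_{B_1}+(\bar\theta_{B_0}-\bar\theta_B)(G_{B_0}-G_B).$$
The factor $t_B$ is known before $B_1$ begins. Conditioning at that time yields
$$q_j\le(1+z_j)q_{j-1},\qquad x_j\le\tfrac12(1+z_j)x_{j-1}+\tfrac12q_{j-1}\epsilon_j, \tag{14}$$
$$b_j\le\tfrac12(1+z_j)b_{j-1}+L_\xi q_{j-1}(w_j^s+u^s), \tag{15}$$
$$d_j\le(1+z_j)d_{j-1}+u(\ell_j/m)^\beta(b_{j-1}+b_j). \tag{16}$$

*Step 2: stability.* Put $\varrho=(1+x)/2$ and $q=q_0\exp(2/(1-\varrho))$. Fix $\ell$ and $c$ so that $q\sum_j\epsilon_j\le(1-\varrho)x$. We show by induction that $x_j\le x$ and $q_j\le q$.

Suppose these bounds hold below level $j$. Then (14) gives $x_i\le\varrho x_{i-1}+q\epsilon_i$ for $1\le i\le j$. Hence $x_j\le x$, and summation gives
$$\sum_{i=1}^jz_i\le\frac{x+q\sum_i\epsilon_i}{1-\varrho}+q\sum_i\epsilon_i\le\frac2{1-\varrho}.$$
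By (14), $q_j\le q$, which completes the induction. In particular $E_{k_0}W_k^2\le q^2$ and $\prod_{j\le J}(1+z_j)\le C$.

*Step 3: bias.* Iterating (15) and using $\kappa s<1$, we get
$$b_j\le C\sum_{i=0}^j2^{i-j}(w_i^s+u^s)\le C(\ell_j^{-\kappa s}+u^s).$$
Iterating (16), we get
$$d_J\le Cu\sum_{j=0}^J(\ell_j/m)^\beta(\ell_j^{-\kappa s}+u^s)\le Cu(m^{-\gamma}+u^s),$$
because $(\ell_j/m)^\beta\le(\ell_j/m)^\gamma$ and $\gamma<\kappa s$. The quantity to be bounded in the lemma is $|E_ID_I+\bar\theta_I(E_IG_I-1)|$, which is at most $d_J+ub_J$. □

**Proof of Lemma 2.** For an interval $T\subset[0,1]$ of length $d$, put $v_T=(d^{-1}\int_T\theta^2)^{1/2}+d^\alpha$. We claim that
$$|\theta(x)|\le Cv_T,\qquad|\theta(x)-\theta(x')|\le Cv_T(|x-x'|/d)^\beta,\qquad x,x'\in T. \tag{17}$$
Let $\Pi$ be the Taylor polynomial of degree $\alpha_0$ at an endpoint of $T$. On $T$ we have $|\theta-\Pi|\le Cd^\alpha$, and also $|\theta'-\Pi'|\le Cd^{\alpha-1}$ if $\alpha>1$. Equivalence of norms on polynomials gives $\sup_T|\Pi|+d\sup_T|\Pi'|\le Cv_T$. This proves (17); for $\alpha\le1$, its second part is the Hölder condition.

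Let $C_H$ bound $\|\theta\|_\infty$ on $\mathcal H_\alpha$. For (a), apply (17) to an interval of length $(\|\theta\|_\infty/C_H)^{1/\alpha}$ containing a maximum point of $|\theta|$.

For (b), put $d=(\|\theta\|/C_H)^{1/\alpha}$. If $c_\eta$ is small, then so is $h/d$. Choose intervals $T_i\supset C_i$ of length $d$, and set $u_i=Cv_{T_i}$. Then (4) holds and $u_i\le C\|\theta\|_\infty$. Each point lies in at most $2d/h$ of the $T_i$, so $\operatorname{ave}u_i^2\le C\|\theta\|^2$.

By (17), $\omega_i\le u_i(2h/d)^\beta$. Thus $\operatorname{ave}\omega_i^2\le\min\{\eta,1/8\}\|\theta\|^2$ for small $c_\eta$. The last assertion follows from
$$\|\theta\|^2\le2h\sum_i(y_i+\omega_i)^2\le4\operatorname{ave}(y_i^2+\omega_i^2).\qquad\square$$

**Proof of Lemma 3.** Drop the index $i$, write $E'$ for $E^{(i)}$, and put $\Delta_k=\theta_k-\tilde\theta$. Let $\Lambda_k^\pm$ be the partial products of $\Lambda_I^\pm$. They are positive, and $\lambda mu\to0$ by (6). Successive conditioning with (3) gives, for large $n$,
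$$\tfrac12\le E'\Lambda_k^\pm\le2,\qquad E'(\Lambda_I^\pm)^2\le(1+\lambda^2+4M\lambda u)^m\le2e^{m\lambda^2}.$$
Telescoping the products, we find
$$E'(\Lambda_I^+-\Lambda_I^-)=\lambda\sum_{k\in I}a_k^*\Delta_k,\qquad a_k^*=E'\big[(\Lambda_{k-1}^++\Lambda_{k-1}^-)a_k\big]\in[2p,8M].$$

Condition (2) holds on $I'$, by (4) and because $U_n^s\log n\to0$. Apply Theorem 4 at the start of $I'$. Since $E'|\Lambda_I^+-\Lambda_I^-|\le4$,
$$E'Z=\bar\Delta_{I'}\,\frac1m\sum_{k\in I}a_k^*\Delta_k+O\Big(\frac{u^{1+s}+um^{-\gamma}}{\lambda m}\Big).$$
The first term is at most $8Mu^2$. If $y>0$, all $\Delta_k$ have one sign, and this term is at least $2py^2$. If $y=0$, then $|\Delta_k|\le\omega$, and it is at least $-8M\omega^2$.

By (6), $um^{-\gamma}/(\lambda m)\le Cu\rho$. Also, $u^{1+s}/(\lambda m)$ is at most $Cu^{1+s}\rho^{1-s}$ if $s<1$, and is $o(u^2)$ if $s=1$. Young's inequality bounds the remainder by $\eta u^2+C_\eta\rho^2$. This proves the bounds on the mean.

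Finally, $mu^2\le(\lambda mu)^2\to0$. By Theorem 4 and (6),
$$E'Z^2\le\frac{Ce^{m\lambda^2}}{(\lambda m)^2\,m}\le\frac{Cn\rho^4}m\le CN\rho^4.\qquad\square$$

**Proof of Lemma 4.** Let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. All expectations here include the prior. Define recursively
$$v_k=-\frac{E[\vartheta_k|\mathcal F_{k-1}]}{E[F(\vartheta_k)|\mathcal F_{k-1}]}$$
if this ratio exists and lies in $[-1,1]$, and $v_k=0$ otherwise. In the first case (12) gives $E[\operatorname{sign}(X_k)|\mathcal F_{k-1}]=0$. It remains to show that the second case is unlikely.

By (12) and Bayes' formula, one observation multiplies each posterior probability by a factor between $(1+C_0\varepsilon)^{-1}$ and $1+C_0\varepsilon$. Hence the posterior mean of any function of $(e_j)$ bounded by $1$ is a martingale with increments at most $C_0\varepsilon$.

Let $jm<k\le(j+1)m$. Then $\vartheta_k$ is a convex combination of $\varepsilon e_j$ and $\varepsilon e_{j+1}$. The pair $(e_j,e_{j+1})$ is independent of the data up to time $\max\{j-1,0\}m$. At that time the posterior means of $e_j$, $e_{j+1}$ and $e_je_{j+1}$ are zero, and at most $2m$ steps remain until time $k-1$.

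By Azuma's inequality, each of these three posterior means exceeds $3C_0\varepsilon\sqrt{m\log n}$ in modulus at time $k-1$ with probability at most $2n^{-9/4}$. By (13), this threshold is at most $b/(4\varepsilon)\le1/4$. Outside an event of probability $6/n$ we therefore have, for all $k$,
$$|E[\vartheta_k|\mathcal F_{k-1}]|\le b/4,\qquad E[F(\vartheta_k)|\mathcal F_{k-1}]\ge b\,P(e_j=e_{j+1}|\mathcal F_{k-1})\ge3b/8.$$
So the first case occurs at every step. □
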